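# On avalanches of logical implications and the limits of local decimation algorithms for random satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decimation algorithms for random $k$-sat that treat the variables in random order and complete unit clause propagation after each choice. The choices follow a rule that is local (it reads the formula within distance $\ell$) and soft (on a tree neighbourhood it gives each value at least an exponentially small probability in the size of the neighbourhood). Belief propagation with a fixed number of parallel iterations is such a rule. For all $k\ge3$ and fixed $\ell$ we prove that these algorithms do not survive an extensive avalanche of implications: with high probability, a run fails or its fraction of implied variables has no jump. For large $k$ and densities between $(e+o_k(1))2^k/k$ and $2^k\ln2-k$, they can succeed only by giving their output, for the order used, exponentially more weight than the uniform measure on solutions does. Above a constant times $2^k/k$ the same holds for every target measure independent of the order. Finally, without any locality assumption, every rule whose probabilities stay in $[p,1-p]$ fails above density $400\cdot2^k/(pk)$.

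## I. Introduction

A random $k$-sat formula with $N$ variables and $\alpha N$ clauses is typically satisfiable up to $\alpha=2^k\ln2-O(k)$ [1]. The simplest way to look for a solution is to assign the variables one at a time, drawing the consequences of each choice by Unit Clause Propagation (UCP). With unbiased choices this succeeds with positive probability up to $\alpha\sim(e/2)2^k/k$ [2,3]. An algorithm of a different kind reaches $2^k\ln k/k$ [4]. One would like to know how much can be gained within the sequential scheme by making better choices.

Montanari, Ricci-Tersenghi and Semerjian [5], and then Ricci-Tersenghi and Semerjian [6], considered choices drawn from the marginals estimated by Belief Propagation (BP). They analysed the ideal process that uses exact marginals, and found two thresholds by the cavity method. Above $\alpha'_*$ the fraction $\phi(\theta)$ of variables that are assigned or implied after $\theta N$ steps has a jump, which is an extensive avalanche of implications. Above $\alpha_*$ the decimated formula goes through a condensation transition. For $k=4$ one has $\alpha'_*\approx8.05$ and $\alpha_*\approx9.05$, and for large $k$ it is predicted that $\alpha'_*\sim e2^k/k$.

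The avalanche was first expected to produce contradictions. The simulations of [6], with at most 1000 BP iterations per step, indicated otherwise. The algorithm followed $\phi(\theta)$ through its jump and still found solutions, up to about $\alpha_*$.

Several parts of this picture are now rigorous. For xorsat, where BP reduces to UCP and the two thresholds coincide, the predictions of [6] were proved in [7]. For $k$-sat with large $k$, BP guided decimation fails above an unspecified constant times $2^k/k$ [8], and the ideal process condenses on the same scale [9]. There are also lower bounds for whole classes of local algorithms [10,11]. These concern densities larger by a factor at least of order $\ln k$, and their local algorithms do not propagate implications to unlimited distance. Finally, decay of point-to-set correlations along the ideal process implies that a finite window is enough to give typical solutions their correct weight at the exponential scale [12]. That statement concerns the ideal trajectory and does not control the runs of the algorithm.

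In this paper we show that the avalanche is a true obstacle when the number of iterations is bounded. We consider all rules that are soft and local in the sense of Sec. II B, always completed by exact UCP, and we obtain three kinds of results.

First, for every $k\ge3$, every density and every fixed radius, a run cannot both succeed and have a jump in $\phi$. An algorithm of this class therefore cannot reproduce, as $N\to\infty$, the two observations made in [6] for $8.05<\alpha<9.05$.

Second, for large $k$ and radii up to a small multiple of $\ln\ln N$, these algorithms cannot imitate the ideal sampler at densities between $(e+o_k(1))2^k/k$ and $2^k\ln2-k$. Replacing the uniform measure by any other measure independent of the order raises this limit by at most a constant factor.

Third, if the probabilities are bounded away from 0 and 1 by a constant, even a rule with full knowledge of the formula and unlimited computing power finds no solution beyond $O(2^k/k)$.

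The first two results are alternatives: the algorithm fails, or it departs macroscopically from the ideal process. We do not decide which of the two occurs for truncated BP just above $\alpha'_*$.

None of the proofs tracks the dynamics of the algorithm. The main step inserts clauses that the rule hardly notices and that the avalanche violates. This is a finite energy argument of the kind used in percolation [13], and its conclusion is reminiscent of the continuity of explosive percolation [14]. The intuition that large cascades close contradictory loops comes from [3,5].

Section II defines the algorithms. The insertion method is developed in Sec. III and applied to sampling at large $k$ in Sec. IV. Section V treats rules with bounded bias, and Sec. VI contains our conclusions. Two routine estimates are given in the Appendix.

## II. Decimation algorithms with soft local rules

### A. Random formulas and runs

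Let $\mathcal C$ be the set of the $2^k\binom Nk$ clauses of length $k\ge3$ on $N$ variables with values $\pm1$. The formula $F$ is a list of $M=\lceil\alpha N\rceil$ independent uniform elements of $\mathcal C$, and $Z$ is its number of solutions. The limit $N\to\infty$ is taken at fixed $k$ and $\alpha$, and w.h.p. means with probability tending to one.

Given a partial assignment, a variable is *free* if it has no value yet. A clause is *violated* if all its literals are false. It is *unit* if $k-1$ literals are false and the last variable is free, and that variable is then called *pending*.

A run uses a uniformly random order $\pi$ of the variables, independent of $F$. It consists of moves, each of which assigns one variable:

1. If there is a unit clause, the first one in the list is satisfied by assigning its free variable. This is a *forced move*.
2. Otherwise the first free variable in the order $\pi$ is set to $+1$ with probability $q$, and to $-1$ with probability $1-q$. This is a *decision*.

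The run fails as soon as a clause is violated. It succeeds if it completes $N$ moves without failing. The prescription that gives $q$ is the *rule*.

Let $N\phi_N(\theta)$ be the number of moves made before the first decision on a variable of rank larger than $\theta N$, or $N$ if there is no such decision. On a successful run this counts the first $\lfloor\theta N\rfloor$ variables together with all those they imply by UCP. Thus $\phi_N$ is the quantity measured in [5,6].

We write $\mathbb P$ for the probability over everything and $Q$ for the probability given $F$. We write $Q_\pi(\tau)$ for the probability, given $F$ and $\pi$, that the run succeeds with output $\tau$. The ideal process of [6] has $Q_\pi(\tau)=1/Z$ for every order and every solution.

### B. Soft local rules

The distance between two variables is the least number of clauses on a path joining them in the factor graph. The ball $B_F(v,\ell)$ consists of $v$ and of the clauses that contain a variable at distance less than $\ell$ from $v$, without their positions in the list. Its number of variables is denoted $|B_F(v,\ell)|$.

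A rule has *radius* $\ell\ge1$ if, for a decision on $v$, the probability $q$ is a function of $\pi$, of all the previous moves, and of the ball $B=B_F(v,\ell)$. Only the dependence on the formula has to be local. The function may depend on $N$. It is defined for every ball with no unit or violated clause, so it applies to formulas with any number of clauses. The rule is *$A$-soft* if
$$
e^{-A|B|}\le q\le1-e^{-A|B|}\qquad\text{whenever } B\text{ is a tree.}\tag{1}
$$

The main example is BP with $\ell-1$ parallel iterations on the simplified formula, with any damping, restarted at each decision from bounded fields (deterministic or independently drawn). It has radius $\ell$ and is $A$-soft, with $A$ independent of $\ell$, as checked in the Appendix. The implementation of [6] also restarts the messages at each step. It uses random sequential updates and a global stopping test, two features that our definition does not cover.

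## III. Analysis of the avalanches by insertion of clauses

### A. The cost of an insertion

Fix an $A$-soft rule of radius $\ell$ and a number $b\ge1$. A variable $v$ is *tame* if $B_F(v,3\ell)$ is a tree with at most $b$ variables. Given $\varepsilon>0$, we call $F$ *good* if at most $\varepsilon N/2$ variables are not tame. For $\ell=O(\ln\ln N)$ the Appendix gives
$$
\mathbb P[F\text{ is not good}]\le\frac{2(1+\alpha k^2)^{3\ell}}{\varepsilon b}+o(1).\tag{2}
$$
A set of tame variables is *separated* if their mutual distances exceed $3\ell$. In a good formula, any set of at least $\varepsilon N$ variables contains a separated set of size at least $\varepsilon N/(2b)$. Indeed one can pick tame variables greedily, each pick removing at most $b$ candidates.

**Lemma 1.** *Let $F'$ be obtained from $F$ by inserting, anywhere in the list, $J$ clauses carried by disjoint subsets of a separated set. Fix $\pi$. Let $h$ be an initial sequence of moves that obeys the instructions of Sec. II A for both formulas, with the same moves being decisions. Then the probability of $h$ on $F'$ is at least $\kappa^J$ times its probability on $F$, where $\kappa=\exp(-Ak^2b^2)$.*

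*Proof.* Both probabilities are products over the decisions of $h$. The factors for a variable $w$ can differ only if $B_{F'}(w,\ell)$ contains an inserted clause. In that case a shortest path from $w$ to the variables of the inserted clauses lies in $F$. Hence some inserted clause $a$ has a variable $u$ at distance less than $\ell$ from $w$ in $F$. Since $u$ is tame, there are at most $kbJ$ such variables $w$ in all.

By separation, a path of length at most $\ell$ from $w$ uses no inserted clause other than $a$, and enters $a$ through $u$. So $B_{F'}(w,\ell)$ is contained in the union of $a$, of $B_F(u,2\ell)$, and of the balls $B_F(u',\ell)$ around the other variables $u'$ of $a$. These $k$ balls are disjoint trees with at most $b$ variables each. Therefore $B_{F'}(w,\ell)$ is a tree with at most $kb$ variables. By (1) the factor for $w$ is at least $e^{-Akb}$ on $F'$, and it is at most 1 on $F$. ∎

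### B. The continuity of $\phi(\theta)$

**Theorem 1.** *Fix $k\ge3$ and $\alpha,\ell,A,\varepsilon>0$. For any $A$-soft rule of radius $\ell$,*
$$
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \mathbb P\big[\text{success, and }\phi_N(\theta+\delta)-\phi_N(\theta)\ge\varepsilon\text{ for some }\theta\in[0,1-\delta]\big]=0.
$$

In particular, suppose that the success probability stays bounded away from zero and that, conditionally on success, $\phi_N$ converges pointwise in probability to a function $\phi$. Then $\phi$ is continuous.

A jump might be made of many long and thin cascades. An inserted clause would then become unit, and be satisfied, before it could be violated. We avoid this by using its position in the list to make it wait.

*Proof.* Consider a run on $F$. A pair $(a,r)\in\mathcal C\times\{0,\dots,M\}$ is *fatal* for this run if the following three conditions hold:

- The variables of $a$ form a separated set, and the run makes all the literals of $a$ false. Let $i<j$ be the moves that assign the last two of them.
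- The moves $i+1,\dots,j$ are all forced, by clauses among the first $r$ of the list.
- No clause of $F$ is violated after move $j$.

*Upper bound on the number of fatal pairs.* Let $F'$ be $F$ with $a$ inserted at position $r+1$. If $(a,r)$ is fatal, the first $j$ moves also obey the instructions on $F'$. Indeed $a$ is not unit until move $i$ has been made. From then until move $j$ there is always a unit clause ahead of it in the list. After move $j$ the run on $F'$ fails, and the clause at position $r+1$ is the only violated one. Call this last event $\mathcal D_r$.

The first $j$ moves determine that $(a,r)$ is fatal, and the different such initial sequences are mutually exclusive. Summing Lemma 1 over them gives
$$
Q_F[(a,r)\text{ is fatal}]\le\kappa^{-1}Q_{F'}[\mathcal D_r].
$$
For fixed $r$ and uniform $a$, the list $F'$ is a random formula with $M+1$ clauses. For such a formula the events $\mathcal D_0,\dots,\mathcal D_M$ are disjoint. Hence
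$$
\mathbb E[\text{number of fatal pairs}]\le\frac{|\mathcal C|}{\kappa}\sum_{r=0}^M\mathbb P_{M+1}[\mathcal D_r]\le\frac{|\mathcal C|}{\kappa}.\tag{3}
$$

*Lower bound.* Suppose that $F$ is good and that the event of the theorem occurs. There is then a stretch of at least $\varepsilon N$ consecutive moves containing at most $\delta N+1$ decisions. Among the variables assigned in this stretch choose a separated set of size $2u$, where $u=\lfloor\varepsilon N/(4b)\rfloor$. Let $U_1$ be the half that is assigned first and $U_2$ the other half.

Put $\beta=\min(\alpha,\varepsilon/(20b))$ and assume $\delta<\beta$. Take an integer $0\le s\le\beta N$ and set $r=M-s$. Cut the stretch just before each decision, and just before each move forced by one of the last $s$ clauses. A clause forces at most one move, so there are at most $D_s=\delta N+s+2$ blocks. For large $N$ we have $D_s\le u/2$. By the Cauchy–Schwarz inequality, the number of pairs of variables of $U_2$ lying in a common block is at least
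$$
\frac{u^2}{2D_s}-\frac u2\ge\frac{u^2}{4D_s}.
$$
Complete such a pair with any $k-2$ variables of $U_1$. Let $a$ be the clause on these $k$ variables that the run makes false. Then $(a,r)$ is fatal. Summing over $s$, the number of fatal pairs is, for large $N$, at least
$$
\binom u{k-2}\frac{u^2}4\ln\frac\beta\delta.
$$

We combine this with (2), (3) and $|\mathcal C|\le(2N)^k/k!$. The upper limit in the theorem is then at most
$$
\frac{2(1+\alpha k^2)^{3\ell}}{\varepsilon b}+\frac{4(8b/\varepsilon)^k}{\kappa\ln(\beta/\delta)}.
$$
Let $\delta\to0$ and then $b\to\infty$. ∎

### C. Avalanches of extensive width

A much stronger bound holds when many variables are pending at the same moment, because many clauses can then be inserted at once. We call a run *$\varepsilon$-calm* if fewer than $\varepsilon N$ variables are pending at all times.

Two more terms will shorten the statements. A rule is *admissible* if it is $A$-soft, with $A$ independent of $N$, and has radius
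$$
\ell\le\frac{\ln\ln N}{12\ln(1+\alpha k^2)}.\tag{4}
$$
An event is *negligible* if, for every fixed $\eta\in(0,1)$, its probability given $F$ is w.h.p. at most $\exp(-N^{1-\eta})$. Polynomially many restarts of the algorithm will thus w.h.p. not produce a negligible event.

**Theorem 2.** *Fix $k\ge3$ and $\alpha,\varepsilon>0$. For any admissible rule, the event that the run succeeds and is not $\varepsilon$-calm is negligible.*

*Proof.* Take $b=(\ln N)^{1/3}$ and $J=\lceil N^{1-\eta}\rceil$. By (2) and (4) the formula is w.h.p. good, and $\kappa=N^{-o(1)}$.

Stop a run at the first moment when at least $\varepsilon N$ variables are pending, and let $h$ be the moves made so far. If no variable is required to take both values, let $\rho$ be the partial assignment obtained by giving all the pending variables their required values. For a set $I$ of positions in the list, let $\mathcal D_I$ be the event that this moment is reached, that $\rho$ is defined, and that the clauses violated by $\rho$ are exactly those with positions in $I$. These events are disjoint. A successful run that is not $\varepsilon$-calm belongs to $\mathcal D_\emptyset$, because its output extends $\rho$.

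Suppose that $F$ is good and that $h$ realizes $\mathcal D_\emptyset$. Choose a separated set of $u=\lceil\varepsilon N/(2b)\rceil$ pending variables. There are at least $\binom{u-kJ}k^J$ sequences of $J$ clauses that are carried by disjoint subsets of this set and violated by $\rho$. Insert such a sequence so that it occupies a given set $I$ of $J$ positions among $M+J$.

All the variables of the new clauses stay free during $h$. So $h$ obeys the instructions on the new formula, with the same pending variables at all times, and it realizes $\mathcal D_I$ there. We apply Lemma 1, sum over $h$, and average over $F$ and the inserted clauses. This gives
$$
\mathbb P_{M+J}[\mathcal D_I]\ge\left(\frac\kappa{|\mathcal C|}\binom{u-kJ}k\right)^J\mathbb P[F\text{ good},\ \mathcal D_\emptyset].
$$
The quantity in parentheses is $N^{-o(1)}$. The left-hand sides sum to at most 1 over the $\binom{M+J}J\ge(M/J)^J$ choices of $I$. Hence, for large $N$,
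$$
\mathbb P[F\text{ good},\ \mathcal D_\emptyset]\le N^{-(\eta-o(1))J}\le e^{-2J}.
$$
By Markov's inequality, $Q[\mathcal D_\emptyset]\le e^{-J}$ w.h.p. ∎

## IV. Application to sampling at large $k$

Given $F$, an order $\pi$ and a solution $\tau$, exactly one sequence of moves leads to $\tau$, whatever the rule. We say that the pair $(\pi,\tau)$ is $\varepsilon$-calm if this run is. Theorem 2 confines admissible rules to calm pairs, and we now show that such pairs are rare.

We use the planting method of [15]. Conditionally on a fixed $\tau$ being a solution, the clauses are independent and uniform among those that $\tau$ satisfies. We let their number be Poisson with mean $M$, and order them by independent uniform labels. Each satisfied clause then appears an independent Poisson number of times, with mean
$$
\mu=\frac M{(2^k-1)\binom Nk}.
$$
Returning to exactly $M$ clauses multiplies probabilities by at most $3\sqrt M$. A variable *supports* a clause if its literal is the only true one under $\tau$. The clauses supported by different variables are independent. In the run leading to $\tau$, a free variable is pending exactly when it supports a clause whose other variables are all assigned.

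### A. The uniform measure

**Theorem 3.** *For every $c_0>e$ there are $k_0$ and $\zeta>0$ with the following property. Let $k\ge k_0$ and $c_02^k/k\le\alpha\le2^k\ln2-k$. For any admissible rule, the event that the run succeeds with an output $\tau$ such that*
$$
Q_\pi(\tau)\le\frac1Z\exp\left(\frac{\zeta^2N}{2k^2}\right)\tag{5}
$$
*is negligible.*

We need one known estimate, due to [16] and stated in this form in [9, Theorem 5.2]. For $k\ge4$ and $\alpha\le2^k\ln2-k$, w.h.p.
$$
\frac1N\ln Z\ge\ln2+\alpha\ln(1-2^{-k})-0.99\,k\alpha4^{-k}.
$$
In particular, w.h.p.
$$
Z\ge\mathbb E[Z]\exp(-k2^{-k}N).\tag{6}
$$

*Proof of Theorem 3.* The function $y\exp(c_0e^{-y})$ has a negative derivative at $y=1$, because $c_0>e$. We can therefore choose $y>1$ and $\zeta>0$ such that
$$
y\exp\big(-c_0(e^{-1}-e^{-y})\big)=1-4\zeta.\tag{7}
$$

Fix $\pi$ and $\tau$, and follow the run leading to $\tau$ in the Poisson planted formula. We use the representation by independent activation times that is familiar from epidemics and bootstrap percolation [17]. After each move, reveal the clauses that have just become unit, with their labels. A variable that is not pending after $m$ moves, and is still free after move $m+1$, becomes pending at that move with probability $1-\exp(-\mu\binom m{k-2})$. This happens independently of the past and of the other variables.

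Let $H_v$ be the number of moves after which $v$ becomes pending. If $v$ is assigned by a decision, define $H_v$ by continuing with fictitious independent trials of the same probabilities. The $H_v$ are then independent, with
$$
\mathbb P[H_v>m]=g_m:=\exp\left(-\mu\binom m{k-1}\right).
$$

Let $X(t,m)$ be the number of variables of rank larger than $t$ with $H_v>m$. It is binomial with parameters $N-t$ and $g_m$. Let $t(m)$ be the rank of the last decision among the first $m$ moves. All variables of rank at most $t(m)$ are assigned after $m$ moves, and none of larger rank has been assigned by a decision. So a variable is free and not pending exactly when its rank exceeds $t(m)$ and $H_v>m$. The number of pending variables is therefore
$$
P_m=N-m-X(t(m),m).\tag{8}
$$

Set $m_1=\lfloor N(1-y/k)\rfloor$ and $m_2=\lfloor N(1-1/k)\rfloor$. By Hoeffding's inequality, outside an event of probability at most $4N\exp(-2\zeta^2N/k^2)$,
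$$
|X(t,m_i)-(N-t)g_{m_i}|\le\zeta N/k\qquad\text{for all }1\le t\le N\text{ and }i=1,2.
$$
Assume these bounds. From $P_{m_1}\ge0$ we get $(N-t(m_1))g_{m_1}\le(y+\zeta)N/k+1$. Since $t(m_2)\ge t(m_1)$ and $g_{m_2}\le g_{m_1}$, Eq. (8) yields
$$
P_{m_2}\ge\frac Nk\left(1-y\frac{g_{m_2}}{g_{m_1}}-2\zeta\right)-1.
$$
As $N\to\infty$,
$$
\frac{g_{m_2}}{g_{m_1}}\to\exp\left(-\frac{\alpha k}{2^k-1}\Big[(1-1/k)^{k-1}-(1-y/k)^{k-1}\Big]\right).
$$
The prefactor $\alpha k/(2^k-1)$ is at least $c_0$, and the square bracket tends to $e^{-1}-e^{-y}$ as $k\to\infty$. By (7), $P_{m_2}\ge\zeta N/k$ once $k\ge k_0$ and $N$ is large.

Let $Y$ be the number of solutions $\tau$ such that $(\pi,\tau)$ is $(\zeta/k)$-calm, averaged over $\pi$. We have shown that
$$
\mathbb E[Y]\le12N\sqrt M\,e^{-2\zeta^2N/k^2}\,\mathbb E[Z].
$$
Increase $k_0$ so that $k2^{-k}\le\zeta^2/(2k^2)$. Markov's inequality and (6) then give $Y\le Z\exp(-\zeta^2N/k^2)$ w.h.p. In that case the calm successful runs that obey (5) have total probability at most $\exp(-\zeta^2N/(2k^2))$. The other successful runs are negligible by Theorem 2. ∎

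The quantity $-\ln Q_\pi(\tau)$ is the sum, over the decisions, of minus the logarithm of the probability of the chosen value. It equals $\ln Z$ for the ideal process. Theorem 3 says that in this range an admissible rule can succeed only by giving up an extensive part of this entropy. To avoid the loss, BP would need a number of iterations growing at least like $\ln\ln N$.

### B. Biased measures

Non-uniform measures on the solutions can delay the clustering transition [18], and one may hope that they also remove the avalanche. The next result shows that this gains at most a constant factor, however the measure is designed.

**Theorem 4.** *For every $K>0$ there are $C$ and $k_0$ with the following property. Let $k\ge k_0$ and $\alpha\ge C2^k/k$.*

*(i) W.h.p., for every solution $\tau$, the fraction of orders $\pi$ such that $(\pi,\tau)$ is $\frac1{4k}$-calm is at most $4e^{-(K+1)N/k}$.*

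*(ii) Let $\nu$ be a probability measure on assignments that depends arbitrarily on $F$, but not on $\pi$. For any admissible rule, the event that the run succeeds with an output $\tau$ such that $Q_\pi(\tau)\le e^{KN/k}\nu(\tau)$ is negligible.*

*Proof.* Assume (i). The calm runs in the event of (ii) then have total probability at most $\sum_\tau e^{KN/k}\nu(\tau)\,4e^{-(K+1)N/k}\le4e^{-N/k}$. The others are negligible by Theorem 2. So it is enough to prove (i).

Write $\alpha=c2^k/k$. We may assume $c\le k$, since otherwise $\mathbb E[Z]\to0$. Put
$$
n=4\lceil N/(4k)\rceil,\qquad x=\lceil12\ln c\rceil,\qquad L=e^{4K+5}.
$$
Given a solution $\tau$, consider two properties of a set $R$ of $xn$ variables:

- **(a)** There is $S\subset R$ of size $n$ such that at least $3n/4$ variables of $S$ support no clause whose other variables all lie outside $S$.
- **(b)** There is $S\subset R$ of size $xn/2$ such that every variable of $R\setminus S$ supports a clause with no variable in $S$.

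If $(\pi,\tau)$ is $\frac1{4k}$-calm, the set $R$ of the last $xn$ variables of $\pi$ has one of these properties. To see this, look at the moment when $n$ variables are free. If they all lie in $R$, they form a set $S$ as in (a), since fewer than $n/4$ are pending. Otherwise a variable outside $R$ is still free, so no decision has yet been made in $R$. At least $(x-1)n\ge xn/2$ variables of $R$ have then been forced. The first $xn/2$ of them were forced by clauses avoiding the rest of $R$, which gives (b).

We treat the two properties separately. Call a solution *bad* if a uniform set $R$ has the property with probability at least $2e^{-(K+1)n}$. It suffices to show that w.h.p. no solution is bad.

Let $r=n/4$ in case (a) and $r=xn/4$ in case (b), and set
$$
J=\left\lfloor\frac{rN}{Lx^2n^2}\right\rfloor.
$$
Since $x\le12\ln k+1$, the argument of the integer part exceeds 1 for $k\ge k_0$. A uniform $R$ meets a given set of at most $Jxn$ variables in $r$ or more points with probability at most
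$$
\binom{xn}r\left(\frac{Jxn}N\right)^r\le(e/L)^r\le e^{-(K+1)n}.
$$
Call a sequence $R_1,\dots,R_J$ *spread* if each set meets the union of the previous ones in fewer than $r$ points. For a bad solution, $J$ independent uniform sets are spread and all have the property with probability at least $e^{-(K+1)nJ}$.

Now fix $\tau$ and a spread sequence, and consider the Poisson planted formula. The sets $R'_i=R_i\setminus\bigcup_{j<i}R_j$ are disjoint. If $R_i$ has the property, there is a set $S'\subset R'_i$ of variables satisfying the stated condition with respect to $S$. Its size can be taken to be $n/2$ in case (a) and $xn/4$ in case (b). There are at most $3^{xn}$ choices for $(S,S')$.

The mean number of clauses supported by a given variable, with the other variables outside $S$, is at least $c/3$ in case (a) for large $N$. This follows from $(1-1/k)^{k-1}\ge1/e$. In case (b) it is at most $2ce^{-x/3}$. The probability that a suitable pair $(S,S')$ exists is thus at most
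$$
p_{\rm a}=3^{xn}e^{-cn/6}\qquad\text{or}\qquad p_{\rm b}=3^{xn}\big(2ce^{-x/3}\big)^{xn/4},
$$
respectively. These events are independent for different $i$, since they depend on the clauses supported by disjoint sets of variables. Writing $p_*$ for $p_{\rm a}$ or $p_{\rm b}$, we obtain
$$
\mathbb E[\text{number of bad solutions}]\le3\sqrt M\,2^N\big(e^{(K+1)n}p_*\big)^J.\tag{9}
$$

For $c$ large enough in terms of $K$,
$$
\begin{aligned}
&\text{case (a):}&&e^{(K+1)n}p_{\rm a}\le e^{-cn/8},&&nJ\ge N/(8Lx^2),\\
&\text{case (b):}&&e^{(K+1)n}p_{\rm b}\le e^{-x^2n/20},&&nJ\ge N/(8Lx).
\end{aligned}
$$
The last factor of (9) is then at most $\exp(-cN/(64Lx^2))$ or $\exp(-xN/(160L))$. Both are below $e^{-N}$ when $c\ge C$, for $C$ large enough in terms of $K$. Hence (9) tends to zero. ∎

## V. Rules with bounded bias

We now drop locality and strengthen softness. The probability $q$ may be any function of the whole formula, of $\pi$ and of the previous moves, subject only to $p\le q\le1-p$. The decisions thus form a source in the sense of Santha and Vazirani [19]. Exact marginals clipped to $[p,1-p]$ are one example.

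**Theorem 5.** *Fix $k\ge3$, $0<p\le1/2$ and $\alpha\ge400\cdot2^k/(pk)$. For large $N$, every rule with $p\le q\le1-p$ has $\mathbb P[\text{success}]\le2e^{-N/k^3}$.*

The unbiased rule belongs to this class. For fixed $p$, the best threshold in the class is therefore of order exactly $2^k/k$. The proof builds a forbidden tree of solutions, in the spirit of the branching and online overlap arguments of [20,21]. Forced moves add no randomness, and there may be many of them. We handle them by measuring time in decisions and by describing a solution through its decisions.

### A. A tree of solutions

Write $\alpha=c2^k/k$. If $c>k$ the claim follows from $\mathbb E[Z]\le(2/e)^N$, so we assume $800\le c\le k$. Fix $\pi$ and put
$$
n=\lfloor N/k\rfloor,\qquad\Delta=\lceil20/p\rceil,\qquad\Delta_j=2^j\Delta n.
$$

Suppose that $F$ is such that the run with order $\pi$ succeeds with probability at least $e^{-N/k^3}$. There is then an integer $T\le N$ such that, with probability at least $\omega=e^{-N/k^3}/N$, the run succeeds and makes exactly $T$ decisions in its first $N-2n$ moves. Call such a run *valid*.

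Let $g$ be the least integer $j\ge1$ with $\Delta_j\ge T$. Start one run. For $j=g-1,\dots,1$ in turn, split every current branch into four independent continuations just after its decision number $T-\Delta_j$. We call this the splitting at level $j$. A branch that has already stopped is simply copied. The resulting tree has $\Lambda=4^{g-1}\le k^2$ leaves. Jensen's inequality, applied at each splitting, shows that all leaves are valid with probability at least $\omega^\Lambda$.

Consider two leaves that split at level $j$, and condition on the first being a given valid run. Each later decision of the second disagrees with the output of the first with conditional probability at least $p$. If the second is valid, it makes at least $\Delta_j$ such decisions. By Chernoff's bound, the probability that both are valid and that their outputs differ in fewer than $p\Delta_j/2$ places is at most $e^{-p\Delta_j/8}\le e^{-5n}$.

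For large $N$ we have $\omega^\Lambda\ge e^{-N/k}N^{-k^2}>\Lambda^2e^{-5n}$. So there exists a tree of valid runs in which
$$
\text{leaves that split at level }j\text{ differ in at least }10\cdot2^jn\text{ variables.}\tag{10}
$$

### B. Counting the trees

We describe such a tree by a *code*. It consists of $T$, of the values of the first $T$ decisions on each branch (shared parts being written once), and, for each leaf, of the values of the last $2n$ free variables in the order $\pi$. For a given $T$ the number of bits is at most
$$
\sum_{j=1}^g4^{g-j}\Delta_j+2n\Lambda\le(4\Delta+2)\Lambda n\le\frac{83}p\Lambda n.\tag{11}
$$

Fix a code. Let each clause of $\mathcal C$ appear an independent Poisson number of times, with mean $M/|\mathcal C|$, the order being given by uniform labels. We decode the leaves one after another. For each leaf we perform the first $N-2n$ moves, reading the decisions from the code. In doing so we examine only those clauses of $\mathcal C$ that would be unit or violated at some stage. This determines the set $S$ of the remaining variables, and the code then gives a full assignment $\tau$. We reject the code if the run fails, if it does not use exactly $T$ decisions, or if (10) fails with an earlier leaf. Otherwise we examine the set $V$ of the clauses that $\tau$ violates and that have at least two variables in $S$. We reject the code if one of them is present.

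The clauses examined during the moves of this leaf have at most one variable in $S$, so none of them is in $V$. Every clause examined for an earlier leaf, with assignment $\tau'$, has at most one true literal under $\tau'$. If it belongs to $V$, it has at most one variable on which $\tau$ and $\tau'$ differ.

The clauses violated by $\tau$ have total mean $(1+o(1))cn$. The proportion of them with at most one variable in a given set of size $dn$ is at most $(1+d)e^{-d(k-1)/k}+o(1)$. For large $N$ this is below $0.41$ when $d=2$, and below $e^{-d/2}$ when $20\le d\le k$. Fewer than $4^j$ leaves split from the current one at level $j$. By (10), the part of $V$ not yet examined has mean at least
$$
(1+o(1))\,cn\Big(0.59-\sum_{j\ge1}4^je^{-5\cdot2^j}\Big)\ge\frac{cn}4.
$$

Each leaf thus passes its last test with conditional probability at most $e^{-cn/4}$. The code is accepted with probability at most $e^{-c\Lambda n/4}\le e^{-100\Lambda n/p}$. We sum over the codes using (11), and return to exactly $M$ clauses. The probability that $F$ admits a tree of valid runs obeying (10) is at most $3\sqrt M\,Ne^{-80n}$. For every $\pi$ the success probability is therefore at most $e^{-N/k^3}+3\sqrt M\,Ne^{-80n}$, which proves Theorem 5. ∎

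## VI. Conclusions

We have shown that soft rules of fixed radius cannot pass through an extensive avalanche of implications, whether or not the avalanche comes with a thermodynamic transition. For such rules, the ideal process can describe an algorithm with positive success probability only as long as $\phi(\theta)$ is continuous. According to the cavity computation of [5,6], this means $\alpha\lesssim8.05$ for $k=4$, rather than $9.05$. For large $k$ we obtained the corresponding limit $e2^k/k$ without any cavity assumption. Neither a biased target measure nor an arbitrary estimator with bounded bias changes the scale $2^k/k$.

These results do not contradict the simulations of [6], where the cap of 1000 iterations was far larger than $\ln N$. They show that, for the parallel version of the algorithm, the observed behaviour can persist at large $N$ only if the number of iterations diverges.

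Several questions remain open. Our lower bound on the number of iterations is of order $\ln\ln N$, whereas [5] suggests using order $\ln N$, and we do not know which is the true requirement. We have not shown that a soft local rule can sample all the way up to $e2^k/k$. Theorems 4 and 5 do not exclude a rule that goes beyond $O(2^k/k)$ by being nearly deterministic and by making its output depend strongly on the order. Finally, choosing the most biased variable first is a global operation to which Lemma 1 does not apply, and it would be interesting to know whether it allows an avalanche to be survived.

## Appendix: Details on the estimates of Secs. II B and III A

### 1. Truncated belief propagation is soft

After $\ell-1$ parallel iterations, the estimate at $v$ is the same as if BP were run on $B=B_F(v,\ell)$ alone. Suppose that $B$ is a tree. At a decision, its simplification is a forest in which every clause has at least two free variables.

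For a message $m$, write $\|m\|=|\ln(m(+1)/m(-1))|$, and assume that the initial messages have $\|m\|\le L_0$. A clause $a$ gives the two values of $i$ the relative weights $1$ and $1-\prod_j\eta_{j\to a}(\text{false})$, the product being over its other free variables. For any one such variable $j$, the updates therefore obey
$$
\|\nu_{a\to i}\|\le\|\eta_{j\to a}\|+\ln2,\qquad\|\eta_{i\to a}\|\le\sum_{a'\ne a}\|\nu_{a'\to i}\|.
$$
Set $A=L_0+\ln2$, and let $s$ be the number of variables in the subtree from which a message comes. By induction on the iterations, $\|\nu_{a\to i}\|\le As$ and $\|\eta_{i\to a}\|\le As-\ln2$. Damping takes convex combinations, which preserve these bounds. The estimated marginal at $v$ thus has $\|\cdot\|\le A(|B|-1)$, and each value receives probability at least $e^{-A|B|}$. Averaging over the initial messages preserves this bound, which is (1).

### 2. Most variables are tame

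The expected number of paths of length $j$ starting from a given variable is at most $(\alpha k^2)^j$ for large $N$. Hence $\mathbb E|B_F(v,r)|\le(1+\alpha k^2)^r$.

If $B_F(v,r)$ is not a tree, it contains a path from $v$ followed by a cycle, with at most $2r$ clauses in all. The same count bounds the probability of this event by $O(r^2(1+\alpha k^2)^{2r}/N)$, which is $o(1)$ for $r=O(\ln\ln N)$.

Taking $r=3\ell$, a variable fails to be tame with probability at most $(1+\alpha k^2)^{3\ell}/b+o(1)$. Markov's inequality for the number of such variables gives (2).
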